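# Empirical Risk Minimization for Probabilistic Grammars: Optimal Sample Complexity and the Price of Ambiguity

Claude

*Autonomous unpublished manuscript*

*Probabilistic grammars are usually fitted by maximum likelihood to data that no grammar in the family generated. We determine, up to constant factors, how many unparsed sentences this requires. For a grammar of degree two with $N$ rules and derivation lengths of scale $L$, empirical risk minimization reaches excess log-loss $\epsilon$ with probability $1-\delta$ from $O(L^2(N+\log(1/\delta))/\epsilon^2)$ sentences. In the worst case, no estimator of the parameters does better. The bound of Cohen and Smith (2012) is cubic in $N$, has logarithmic and ambiguity-dependent factors, and assumes exponentially decaying lengths. Ours needs only one moment beyond the second. We also find the optimal rate for every degree and every moment beyond the first, and show that a logarithmic factor in the sample size is unavoidable when only two or fewer moments are bounded. With parsed data the rate is strictly faster, and the full gap already appears with two derivations per sentence.*

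## 1. Introduction

Hidden Markov models and probabilistic context-free grammars are commonly trained by fixing the rules and choosing their probabilities to maximize likelihood. Natural language does not come from such a model, so the appropriate goal is to approach the log-loss of the best parameter setting. The number of examples needed for this is the *sample complexity* of the problem.

Cohen and Smith (2012) bounded this number for grammars with $N$ rules and at most two rules per nonterminal, assuming exponential decay of derivation probabilities. Their main result (Theorem 3) concerns unparsed sentences. It gives accuracy of order $\epsilon$ once $n$ exceeds a distribution-dependent threshold and

$$n\gtrsim \frac{N^2\log^6 n}{\epsilon^2}\left(N\log\frac{N\Lambda\log^3 n}{\epsilon}+\log\frac1\delta\right),$$

where $\Lambda$ counts derivations of a certain length and represents ambiguity. They left tighter bounds as an open problem.

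The closest other results are those of Abe and Warmuth (1992) for probabilistic automata and Dasgupta (1997) for Bayesian networks with hidden variables. Both treat examples of fixed size. Abe and Warmuth's bound is already linear in $N$ up to logarithmic factors, and standard arguments give the same for grammars (Section 7.1). Bhattacharyya et al. (2024) give bounds, up to logarithmic factors, for fully observed networks. Leland and Choi (2026) study probabilistic circuits when the model is correct, using Hellinger distance, variation distance, and reverse KL divergence. For a single observed multinomial on $d$ outcomes, Mourtada (2025) proves that the optimal excess log-loss has order $(d+\log d\,\log(1/\delta))/n$. We know of no earlier result that determines the rate for grammars with hidden derivations.

This article determines that rate in terms of the number of rules, the degree, the length scale, the confidence, and the sample size. We assume only that derivation length has $a$th moment at most $L^a$, for some $a>1$. Table 1 shows the answer at fixed confidence.

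**Table 1**
Optimal worst-case excess log-loss at fixed confidence, up to constant factors. Each entry is both an upper and a lower bound.

| | $1<a\le2$ | $2<a\le\infty$ |
|---|---|---|
| supervised | $L(N/n)^{1-1/a}$ | $L(N/n)^{1-1/a}$ |
| unsupervised | $L(N/n)^{1-1/a}\log(n/N)$ | $L\sqrt{N/n}$ |

Uniform convergence of the log-loss is too slow to give the last entry. We use instead the fact that raising rule weights slightly lowers the loss on *every* sentence, whereas for a nearly optimal grammar it cannot lower the *average* loss by much. The change must therefore be small on most sentences, however small the rule probabilities are.

Sections 2 and 3 set up the problem. Section 4 develops the observation just described. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 discusses variants and open problems. Several supporting proofs are in Appendix A.

## 2. Empirical Risk Minimization and Excess Risk

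We observe $n$ independent examples from a distribution $p$, with empirical distribution $\tilde p_n$. A parameter $\theta\in\Theta$ gives an example $x$ the probability $h_\theta(x)$ and incurs the log-loss $f_\theta(x)=-\log h_\theta(x)$. Its **excess risk** is

$$\mathcal E_p(\theta)=\mathbb E_p[f_\theta]-\inf_{\theta'\in\Theta}\mathbb E_p[f_{\theta'}].$$

An **estimator** is any map, possibly randomized, from samples to $\Theta$. We never assume that $p$ belongs to the model.

We write $\nu_n(g)=\mathbb E_p[g]-\mathbb E_{\tilde p_n}[g]$, and $\|g\|_q$ for the $L^q(p)$ norm. Inequalities between vectors are coordinatewise. The letters $C$ and $c$ denote positive constants that depend only on the moment order $a$ and may change from line to line.

We use two forms of Bernstein's inequality (see Boucheron, Lugosi, and Massart 2013, Chapter 2). If $|g|\le M$, then with probability at least $1-e^{-h}$,

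$$\nu_n(g)\le C\big(\|g\|_2\sqrt{h/n}+Mh/n\big).\tag{1}$$

If $\mathbb E_p[e^{|g|/M}]\le2$, then with probability at least $1-2e^{-h}$,

$$|\nu_n(g)|\le CM\big(\sqrt{h/n}+h/n\big).\tag{2}$$

## 3. Probabilistic Grammars

We adopt the formalism of Cohen and Smith (2012). A grammar $G$ has $K$ multinomials, and the $k$th has $N_k$ events, called rules. Let $N=\sum_kN_k$, and let $d\ge2$ be a bound on the degree $\max_kN_k$. The parameter space $\Theta$ is the product of the $K$ probability simplices.

A derivation $z$ uses rule $(k,i)$ exactly $\psi_{k,i}(z)$ times and has length $|z|=\sum_{k,i}\psi_{k,i}(z)$. The set of derivations that yield the string $x$ is $D_x(G)$. For nonnegative weights $w$, normalized or not, put

$$h_w(z)=\prod_{k,i}w_{k,i}^{\psi_{k,i}(z)},\qquad h_w(x)=\sum_{z\in D_x(G)}h_w(z),\qquad f_w=-\log h_w.$$

We require only that $\sum_zh_\theta(z)\le1$ for $\theta\in\Theta$. This covers context-free grammars, hidden Markov models, and discrete Bayesian networks with hidden variables.

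### 3.1 Distributional Assumptions

In the unsupervised case the examples are strings of the grammar's language, and $\ell(x)=\max_{z\in D_x(G)}|z|$. In the supervised case the examples are derivations, and $\ell(z)=|z|$. Our one assumption is

$$\|\ell\|_a\le L\qquad\text{for some }a\in(1,\infty].\tag{3}$$

Throughout, $b=1-1/a$.

Cohen and Smith assume $|x|\le|z|\le\alpha|x|$ for every derivation $z$ of $x$, and their decay conditions give $|z|$ an exponential tail. Then $\ell(x)\le\alpha|z|$ has an exponential tail too. Their assumptions thus imply (3) for every finite $a$, with $L$ depending only on $a$, $\alpha$, and the decay constants.

## 4. Proper Approximations

As in Abe and Warmuth (1992), Dasgupta (1997), and Cohen and Smith (2012), we keep probabilities away from zero. For $0<\gamma\le1/2$ let

$$\Theta(\gamma)=\{\theta\in\Theta:\theta_{k,i}\ge\gamma/N_k\text{ for all }k,i\},\qquad W=\log(d/\gamma).$$

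For $\theta\in\Theta(\gamma)$ we have $0\le f_\theta\le W\ell$. We also discard examples with $\ell$ above a threshold $T$. Define

$$F_w=L^{-1}f_w\,\mathbb I\{\ell\le T\},\qquad \bar\ell=L^{-1}\ell\,\mathbb I\{\ell\le T\},\qquad \Delta(\theta)=\mathbb E_p[F_\theta]-\inf_{\theta'\in\Theta}\mathbb E_p[F_{\theta'}].$$

Then $\|\bar\ell\|_1\le\|\bar\ell\|_a\le1$. With $\epsilon_{\rm tail}(T)=\mathbb E_p[\ell\,\mathbb I\{\ell>T\}]$, nonnegativity of the loss gives

$$\mathcal E_p(\theta)\le L\Delta(\theta)+W\epsilon_{\rm tail}(T)\qquad\text{for }\theta\in\Theta(\gamma).\tag{4}$$

**Utility Lemma 1**
If $w\le\lambda w'$ with $\lambda\ge1$, then $F_{w'}\le F_w+\bar\ell\log\lambda$.

**Proof**
Each $z\in D_x(G)$ satisfies $h_w(z)\le\lambda^{\ell(x)}h_{w'}(z)$. Sum over $z$ and take logarithms. ■

Let $\theta^\circ$ minimize $\Delta$ over $\Theta(\gamma)$. Mixing any $\theta\in\Theta$ with the uniform parameters gives a point of $\Theta(\gamma)$ that is at least $(1-\gamma)\theta$. Because $-\log(1-y)\le2y$ on $[0,1/2]$, the lemma yields

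$$\Delta(\theta^\circ)\le2\gamma.\tag{5}$$

### 4.1 Stability of Nearly Optimal Grammars

The next two propositions take the place of a lower bound on the rule probabilities.

**Proposition 1**
Let $\theta\in\Theta(\gamma)$, and let $w\ge\theta$ satisfy $\sum_iw_{k,i}\le1+u$ for all $k$. Then $F_\theta-F_w\ge0$ and $\mathbb E_p[F_\theta-F_w]\le\Delta(\theta)+u$.

**Proof**
The first claim is Utility Lemma 1 with $\lambda=1$. Let $\theta'\in\Theta$ be the normalization of $w$. Then $w\le(1+u)\theta'$, so $\mathbb E_p[F_w]\ge\mathbb E_p[F_{\theta'}]-u\ge\mathbb E_p[F_\theta]-\Delta(\theta)-u$. ■

For $a>2$ put $\beta=1-1/(2b)\in(0,1/2]$. Hölder's inequality gives

$$\|g\|_2\le\|g\|_1^\beta\,\|g\|_a^{1-\beta}.\tag{6}$$

**Proposition 2**
Let $a>2$, let $\theta\in\Theta(\gamma)$, and let $\theta'\in\Theta$ have positive coordinates. Then

$$\|(F_\theta-F_{\theta'})_+\|_2\le C\big(1+W^{1-\beta}\Delta(\theta)^\beta\big).$$

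The proof is in Appendix A.

### 4.2 Rounding the Parameters Upward

Let $\bar N_k$ be the power of two in $[N_k,2N_k)$. For each integer $j$, positive or not, let $u_{k,j}=\min\{1,2^{-j}/\bar N_k\}$. For $\theta\in\Theta(\gamma)$, define $\theta^{[j]}$ by rounding each $\theta_{k,i}$ up to a multiple of $u_{k,j}$. We do not renormalize.

**Proposition 3**

(a) $\theta\le\theta^{[j]}\le\theta^{[j-1]}\le2\theta^{[j]}$ and $\theta^{[j]}\le1$. Moreover, $\theta^{[j]}$ determines $\theta^{[j-1]}$.

(b) For $j\ge0$, we have $\sum_i\theta^{[j]}_{k,i}\le1+2^{-j}$ and $\theta^{[j]}<(1+2^{-j}/\gamma)\theta$.

(c) The vector $\theta^{[j]}$ takes at most $e^{H_j}$ values, where $H_j=3N2^{j/2}$ for $j\le0$ and $H_j=N(j+3)$ for $j\ge0$.

The proof is in Appendix A.

## 5. Sample Complexity Bounds

### 5.1 Deviations of Nonnegative Functions

Chaining with brackets is classical for likelihoods (Wong and Shen 1995), and upper brackets alone are used by Zhang (2006). In our chain the increments are nonnegative, and we need only that their sample averages are not too small. This holds with exponential confidence even for heavy tails. The case $q=2$ below is essentially the inequality of Maurer (2003).

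**Utility Lemma 2**
Let $g\ge0$ and $1<q\le2$. With probability at least $1-e^{-h}$, we have $\nu_n(g)\le2\|g\|_q(h/n)^{1-1/q}$.

**Proof**
We may assume $0<\|g\|_q<\infty$. For $y\ge0$ we have $e^{-y}\le1-y+y^q$. Hence $\mathbb E_p[e^{\lambda(\mathbb E_p[g]-g)}]\le\exp(\lambda^q\|g\|_q^q)$ for $\lambda>0$. By Markov's inequality, $\nu_n(g)\le\lambda^{q-1}\|g\|_q^q+h/(n\lambda)$ with the stated probability. Take $\lambda=(h/n)^{1/q}/\|g\|_q$. ■

### 5.2 Supervised Case

With parsed data it suffices to smooth the counts. The proof uses the leave-one-out method (Forster and Warmuth 2002; Mourtada and Gaïffas 2022).

**Theorem 1**
Assume (3). Let $\hat\theta$ be obtained by adding $\lambda=L(n/N)^{1/a}$ to every rule count in $n$ derivations and normalizing. Then $\mathbb E[\mathcal E_p(\hat\theta)]\le CL(N/n)^b$.

**Proof**
Draw $z_1,\dots,z_{n+1}$. Let $\theta^{(j)}$ be the estimate computed without $z_j$, and let $\tilde\theta$ be the relative frequency estimate from all $n+1$ derivations. Since $\tilde\theta$ minimizes their total loss, exchangeability gives

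$$(n+1)\,\mathbb E[\mathcal E_p(\hat\theta)]\le\mathbb E\sum_j\sum_{k,i}\psi_{k,i}(z_j)\log\big(\tilde\theta_{k,i}/\theta^{(j)}_{k,i}\big).\tag{7}$$

Fix $(k,i)$. Write $y_j=\psi_{k,i}(z_j)$, $S=\sum_jy_j$, and $M_{k,i}=\max_jy_j$. Let $S_k$ be the total count of multinomial $k$. When $y_j>0$,

$$\frac{\tilde\theta_{k,i}}{\theta^{(j)}_{k,i}}\le\Big(1+\frac{N_k\lambda}{S_k}\Big)\Big(1+\frac{y_j}{S-y_j+\lambda}\Big).$$

Summed over $j$, $k$, and $i$, the first factor contributes at most $N\lambda$ to (7). In the second factor, one index attaining $M_{k,i}$ contributes at most $M_{k,i}\log(1+M_{k,i}/\lambda)$. Every other index has $y_j\le S/2$, so together they contribute at most $\sum_j2y_j^2/S\le2M_{k,i}$. With $\phi(y)=y(2+\log(1+y))$, we obtain

$$\mathbb E[\mathcal E_p(\hat\theta)]\le\frac{\lambda}{n+1}\Big(N+\sum_{k,i}\mathbb E[\phi(M_{k,i}/\lambda)]\Big).$$

If $a=\infty$, then $M_{k,i}\le\lambda$. Otherwise $\phi(y)\le C(1+y^a)$ and $\sum_{k,i}\mathbb E[M_{k,i}^a]\le(n+1)L^a\le2N\lambda^a$. In both cases the bound is at most $CN\lambda/n$. ■

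### 5.3 Unsupervised Case

For $t\ge1$ put

$$\kappa=\frac{N+t}{n},\qquad\tau=\frac tn,\qquad \Phi=\begin{cases}\sqrt\kappa+\big(\kappa\log^3(1/\gamma)\big)^b&\text{if }a>2,\\ \kappa^b\log(1/\gamma)&\text{if }a\le2.\end{cases}$$

**Theorem 2**
Assume (3). With probability at least $1-3e^{-t}$, the following holds for all $\xi\ge0$. Every $\theta\in\Theta(\gamma)$ that minimizes $\mathbb E_{\tilde p_n}[f_\theta\,\mathbb I\{\ell\le T\}]$ over $\Theta(\gamma)$ to within $\xi$ satisfies

$$\mathcal E_p(\theta)\le2\xi+C\Big(L\gamma+L\Phi+W\big(L\tau^b+T\tau+\epsilon_{\rm tail}(T)\big)\Big).$$

**Proof**
Write $\bar T=T/L$. We show that, with the stated probability, all $\theta\in\Theta(\gamma)$ satisfy

$$\nu_n(F_\theta-F_{\theta^\circ})\le\tfrac12\Delta(\theta)+C\big(\gamma+\Phi+W(\tau^b+\bar T\tau)\big).\tag{8}$$

An approximate minimizer has $\Delta(\theta)-\Delta(\theta^\circ)\le\nu_n(F_\theta-F_{\theta^\circ})+\xi/L$. The theorem then follows from (4), (5), and (8).

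Let $j_0$ be the largest integer $j\le0$ with $N2^{j/2}\le t$. Put $I_j=F_{\theta^{[j]}}-F_{\theta^{[j-1]}}$ and $\Gamma=F_{\theta^{[j_0]}}-F_{\theta^\circ}$. Then

$$F_\theta-F_{\theta^\circ}=\sum_{j_0<j\le0}I_j+(F_\theta-F_{\theta^{[0]}})+\Gamma.\tag{9}$$

By Proposition 3 and Utility Lemma 1, $0\le I_j\le\bar\ell$, and $I_j$ ranges over at most $e^{H_j}$ functions as $\theta$ varies. We bound each of the three parts of (9), uniformly in $\theta$, outside an event of probability at most $e^{-t}$. For $a>2$ we use Young's inequality in the form

$$y\,\Delta(\theta)^\beta\le\tfrac14\Delta(\theta)+Cy^{2b}\qquad(y\ge0),\tag{10}$$

which holds because $1/(1-\beta)=2b$.

*First part.* Let $q=\min\{a,2\}$. Apply Utility Lemma 2 with $h=2H_j$ to every possible $I_j$, for $j_0<j\le0$. By the choice of $j_0$, the failure probability is at most

$$\sum_{j_0<j\le0}e^{-H_j}\le\sum_{i\ge0}\exp(-3t\,2^{i/2})\le e^{-t}.$$

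Outside this event,

$$\sum_{j_0<j\le0}\nu_n(I_j)\le\sum_{j\le0}2(2H_j/n)^{1-1/q}\le C(N/n)^{1-1/q}\le C\Phi.$$

*Second part, $a>2$.* For $j\ge1$ let $h_j=H_j+t+j\le5j(N+t)$. Apply Utility Lemma 2 with $q=2$ and $h=h_j$ to every possible $I_j$. Outside an event of probability $\sum_{j\ge1}e^{-t-j}\le e^{-t}$,

$$\nu_n(I_j)\le2\|I_j\|_2\sqrt{5j\kappa}\qquad\text{for all }j\ge1\text{ and all }\theta.$$

Now $0\le I_j\le F_\theta-F_{\theta^{[j-1]}}$. Propositions 1 and 3(b) therefore give $\|I_j\|_1\le\Delta(\theta)+2^{1-j}$. By (6), $\|I_j\|_2\le\Delta(\theta)^\beta+2^{(1-j)\beta}$.

Let $J=\lceil2\log_2(1/\gamma)\rceil$. Proposition 3(b) and Utility Lemma 1 give $0\le F_\theta-F_{\theta^{[J]}}\le\gamma\bar\ell$, so $\nu_n(F_\theta-F_{\theta^{[J]}})\le\gamma$. Summing over $1\le j\le J$ and using (10),

$$\nu_n(F_\theta-F_{\theta^{[0]}})\le\gamma+C\sqrt\kappa+CJ^{3/2}\sqrt\kappa\,\Delta(\theta)^\beta\le\tfrac14\Delta(\theta)+\gamma+C\Phi.$$

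*Second part, $a\le2$.* Let $\omega=\log(1+1/\gamma)$. Each $y_{k,i}=\log(\theta^{[0]}_{k,i}/\theta_{k,i})$ lies in $[0,\omega)$. Round it down to a multiple $y^{(j)}_{k,i}$ of $\omega2^{-j}$, and set $w^{(j)}_{k,i}=\theta^{[0]}_{k,i}\exp(-y^{(j)}_{k,i})$. The vectors $w^{(j)}$ decrease from $w^{(0)}=\theta^{[0]}$ to $\theta$.

The increment $F_{w^{(j)}}-F_{w^{(j-1)}}$ lies between $0$ and $\omega2^{-j}\bar\ell$. It is determined by $(\theta^{[0]},y^{(j)})$, which takes at most $e^{3N}2^{jN}\le e^{H_j}$ values. Apply Utility Lemma 2 with $q=a$ and the same $h_j$. Outside an event of probability $e^{-t}$,

$$\nu_n(F_\theta-F_{\theta^{[0]}})\le\sum_{j\ge1}2\omega2^{-j}(5j\kappa)^b\le C\Phi.$$

*Third part.* There are at most $e^{3t}$ possible functions $\Gamma$. Both $\theta^{[j_0]}$ and $\theta^\circ$ lie in $[\gamma/d,1]^N$, so $|\Gamma|\le W\bar\ell\le W\bar T$. By (1) with $h=4t$, outside an event of probability $e^{-t}$,

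$$\nu_n(\Gamma)\le C\big(\|\Gamma\|_2\sqrt\tau+W\bar T\tau\big)\qquad\text{for all }\theta.\tag{11}$$

If $a\le2$, then $\|\Gamma\|_2\le W\bar T^{1-a/2}$, and

$$\bar T^{1-a/2}\sqrt\tau=(\bar T\tau)^{1-a/2}(\tau^b)^{a/2}\le\bar T\tau+\tau^b.$$

Thus $\nu_n(\Gamma)\le CW(\tau^b+\bar T\tau)$.

If $a>2$, let $\theta'$ be the normalization of $\theta^{[0]}$. Then $\theta\le\theta^{[j_0]}\le2^{|j_0|+1}\theta'$, so

$$\Gamma\le F_\theta-F_{\theta^\circ},\qquad-\Gamma\le F_{\theta^\circ}-F_{\theta'}+(|j_0|+1)\bar\ell.$$

Apply Proposition 2 to both differences, recalling that $\Delta(\theta^\circ)\le\Delta(\theta)$. This gives

$$\|\Gamma\|_2\le C\big(1+|j_0|+W^{1-\beta}\Delta(\theta)^\beta\big).$$

If $j_0<0$, then $|j_0|<1+2\log_2(N/t)$. Hence $(1+|j_0|)\sqrt\tau\le C\sqrt\kappa$ in every case. Equations (10) and (11) now give

$$\nu_n(\Gamma)\le\tfrac14\Delta(\theta)+C\big(\sqrt\kappa+W\tau^b+W\bar T\tau\big).$$

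Adding the three parts proves (8). ■

We now choose $\gamma$ and $T$. With $t=\log(3/\delta)$, define the rate

$$\rho=\tau^b\log d+\begin{cases}\sqrt\kappa&\text{if }a>2,\\ \kappa^b\log(1/\kappa)&\text{if }a\le2.\end{cases}\tag{12}$$

**Corollary 1**
Assume (3) and $\kappa\le1/2$. Take $\gamma=\kappa$ and $T=L\tau^{-1/a}$. With probability at least $1-\delta$, every exact minimizer in Theorem 2 has $\mathcal E_p(\theta)\le CL\rho$.

**Proof**
We have $T\tau=L\tau^b$. For finite $a$, $\epsilon_{\rm tail}(T)\le L^aT^{1-a}=L\tau^b$, and for $a=\infty$ the tail is zero. Also $W\tau^b\le\tau^b\log d+\kappa^b\log(1/\kappa)$. When $a>2$ we have $b>1/2$, so $\kappa^b$ times a fixed power of $\log(1/\kappa)$ is at most $C\sqrt\kappa$. ■

In particular, for $a>2$ and $\epsilon\le L$, excess risk $\epsilon$ is reached once

$$n\ge C\left(\frac{L^2}{\epsilon^2}\Big(N+\log\frac3\delta\Big)+\Big(\frac{L\log d}{\epsilon}\Big)^{1/b}\log\frac3\delta\right).\tag{13}$$

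The first term dominates, up to a constant, when $d=2$. It also dominates for any degree when $\log(3/\delta)=O(N/\log^2d)$. The number of derivations of a sentence does not appear.

## 6. Hardness of Learning

We show that no estimator improves on these rates, whatever its running time. Throughout this section,

$$N\ge\max\{16,d+2\},\qquad L\ge64\log_dN,\qquad\delta\le1/50,\qquad t=\log(3/\delta),\qquad\kappa\le1/2.\tag{14}$$

The condition on $L$ lets derivations be long enough to reach all the rules.

### 6.1 The Construction

A **block** is the following right-linear grammar with 14 rules, where $\iota\in\{0,1\}$:

$$S\to0Y\mid1X,\qquad Y\to0U_0\mid0U_1,\qquad X\to0U_0\mid1U_1,$$
$$U_\iota\to0V_\iota\mid1V_\iota,\qquad V_\iota\to0U_\iota\mid1.$$

Take $m=\lfloor N/16\rfloor$ disjoint blocks. Place their start symbols at the leaves of a tree of depth at most $\lceil\log_dm\rceil\le L/32$, in which each internal node has between $2$ and $d$ children. Each edge is a rule that emits the index of the child. The resulting grammar $G^*$ has at most $16m\le N$ rules and degree at most $d$. Every rule emits one terminal, and every string has at most two derivations.

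Within a block we use three strings:

$$y=00(00)^{r-1}01,\qquad x_\iota=1\iota(10)^{r'-1}11\quad(\iota=0,1).$$

Here $r=\lfloor L/16\rfloor$. The string $y$ can be derived through either $U_0$ or $U_1$, whereas $x_\iota$ must use $U_\iota$.

For $\sigma\in\{-1,1\}^m$, the distribution $p_\sigma$ picks a block $j$ uniformly and emits its address. It then emits $y$, $x_0$, or $x_1$ with respective probabilities

$$1-\pi,\qquad\tfrac\pi2(1+\sigma_j\eta),\qquad\tfrac\pi2(1-\sigma_j\eta).$$

Let $p_0$ be the same distribution with $\eta=0$. Put $\mu=\max\{m,\log(1/\delta)\}$, so that $\kappa/64\le\mu/n\le\kappa$. We use two settings:

- **Setting I:** $\pi=1/2$, $\eta=\sqrt{\mu/(8n)}$, and $r'=r$.
- **Setting II:** $\pi=\mu/(4n)$, $\eta=1/2$, and $r'=\lfloor L\pi^{-1/a}/16\rfloor$.

In both, $\pi,\eta\le1/2$ and $n\pi\eta^2=\mu/16$. Including the address, $y$ has length at most $L/2$ and $x_\iota$ has length at most $L\pi^{-1/a}/2$. Hence (3) holds.

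Write $A=(1-\pi)r$ and $B=\pi r'/2$. Then $A\ge L/64$. In Setting I, $A=2B$. In Setting II,

$$L\pi^b/64\le B\le L\pi^b/32\le2A.\tag{15}$$

The risk is a term involving only the tree's parameters plus the average of the $m$ block risks. These depend on disjoint parameters. The excess risk is therefore at least the average excess risk of the blocks.

The following is a variant of the method of Assouad (1983), proved in Appendix A.

**Lemma 1**
For any procedure that guesses $\sigma$ from $n$ examples of $p_\sigma$, there is a $\sigma$ for which, with probability greater than $\delta$, at least $m/4$ coordinates are guessed wrongly.

It thus suffices to turn parameters into guesses so that each wrong guess forces a large excess risk in its block.

### 6.2 Supervised Case

With observed derivations, the risk is minimized by the normalized expected counts $\theta^*$. Expanding the loss gives

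$$\mathcal E_p(\theta)=\sum_k\Big(\sum_i\mathbb E_p[\psi_{k,i}]\Big)D_{\rm KL}(\theta^*_k\|\theta_k).\tag{16}$$

**Theorem 3**
Assume (14). For every supervised estimator $\hat\theta$ for $G^*$, there is a $p$ satisfying (3) under which $\mathcal E_p(\hat\theta)\ge cL\kappa^b$ with probability greater than $\delta$.

**Proof**
Use Setting II, and always annotate $y$ with its derivation through $U_1$. The annotation is a function of the string, so Lemma 1 still applies.

Consider a block with sign $\sigma$. The optimal probability of $U_1\to1V_1$ is $\varphi_\sigma=B(1-\sigma/2)/M_\sigma$, where $M_\sigma=A+B(1-\sigma/2)\in[A,4A]$. Let $\varphi_0=B/(A+B)$. Then

$$|\varphi_\sigma-\varphi_0|=\frac{AB}{2(A+B)M_\sigma}\ge\frac{B}{24A},\qquad\max\{\varphi_\sigma,\varphi_0\}\le\frac{3B}{2A}.$$

Guess $+1$ if the estimated probability $\varphi$ is below $\varphi_0$, and $-1$ otherwise. After a wrong guess, $\varphi_0$ lies between $\varphi_\sigma$ and $\varphi$. Bernoulli distributions satisfy $D_{\rm KL}(u\|v)\ge(u-v)^2/(2\max\{u,v\})$. By (16), the block's excess risk is then at least $M_\sigma D_{\rm KL}(\varphi_\sigma\|\varphi_0)\ge cB$. Lemma 1 and (15) finish the proof. ■

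### 6.3 Unsupervised Case

When derivations are hidden, each block has two distant risk minimizers under $p_0$. Ties of this kind are a known cause of slow rates in nonconvex classes (Lee, Bartlett, and Williamson 1998).

For one block, let $g(\theta)=f_\theta(x_1)-f_\theta(x_0)$. We guess the sign of $g(\theta)$, arbitrarily if it is zero or undefined.

**Lemma 2**
A wrong guess implies that the block's excess risk is at least $\eta B\log(1+A/B)$.

**Proof**
Let $R_\sigma$ be the block risk for sign $\sigma$, and $R_0$ the risk for $\eta=0$. We may assume that the risk of $\theta$ is finite. Then

$$R_\sigma(\theta)=R_0(\theta)-\sigma\eta\pi g(\theta)/2.$$

After a wrong guess $\sigma g(\theta)\le0$, so $R_\sigma(\theta)\ge\min R_0$.

The multinomial of $Y$ enters $R_0$ only through $h_\theta(y)$, which is linear in it. Some minimizer of $R_0$ is therefore deterministic at $Y$. By symmetry, we may take it to choose $U_1$. The remaining parameters are then normalized expected counts. In particular:

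- The two rules of $X$ are equally likely.
- The rule $U_0\to1V_0$ has probability $1$, and $U_1\to1V_1$ has probability $B/(A+B)$.
- The multinomial of $V_0$ maximizes the probability of $r'-1$ continuations followed by a stop. Its factor in $h_\theta(x_0)$ is thus at least the factor of $V_1$ in $h_\theta(x_1)$.

This minimizer has $g\ge r'\log(1+A/B)$. Exchanging the subscripts $0$ and $1$ gives a minimizer with the opposite value of $g$. For either sign, then, $\min R_\sigma\le\min R_0-\eta B\log(1+A/B)$. ■

The term $\tau^b\log d$ needs a different grammar. The next lemma, proved in Appendix A, adapts Lemma 1 of Mourtada (2025) to strings of unequal length.

**Lemma 3**
Assume (14) and $d\ge d_0$, where $d_0$ is an absolute constant. There is an unambiguous right-linear grammar of degree $d$ with $d+2$ rules that has the following property. For every estimator, some finitely supported $p$ satisfying (3) forces excess risk at least $cL\tau^b\log d$ with probability greater than $\delta$.

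**Theorem 4**
Assume (14). There is a right-linear grammar with at most $N$ rules, degree at most $d$, and at most two derivations per string for which the following holds. For every unsupervised estimator $\hat\theta$, there is a finitely supported $p$ satisfying (3) under which $\mathcal E_p(\hat\theta)\ge cL\rho$ with probability greater than $\delta$.

**Proof**
By Lemmas 1 and 2, the grammar $G^*$ forces excess risk $\frac14\eta B\log(1+A/B)$ with probability greater than $\delta$.

For $a>2$ use Setting I, where this quantity is at least $cL\sqrt\kappa$. For $a\le2$ use Setting II. There $A/B\ge\pi^{-b}/2$, so

$$\log(1+A/B)\ge\tfrac12\log(1+\pi^{-b})\ge\tfrac b2\log(1/\kappa).$$

By (15), the excess risk is at least $cL\kappa^b\log(1/\kappa)$.

This gives the second summand of (12). It suffices if that summand is the larger one, or if $d<d_0$, in which case the first summand is at most $C$ times the second. Otherwise use Lemma 3. ■

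Corollary 1 and Theorem 4 match in $N$, $d$, $L$, $n$, and $\delta$. In particular, (13) is optimal for $\epsilon\le cL$. The requirement $a>1$ cannot be dropped: with $a=1$, Setting II forces excess risk $cL$ for every $n$.

## 7. Discussion

### 7.1 Comparison to Uniform Convergence

Cohen and Smith state their theorems as uniform convergence bounds, from which excess risk bounds follow. That form can also be improved, by a standard chaining argument.

**Proposition 4**
If $\mathbb E_p[e^{\ell/L}]\le2$ and $\kappa\le1$, then $\sup_{\theta\in\Theta(\gamma)}|\nu_n(f_\theta)|\le CLW\sqrt\kappa$ with probability at least $1-4e^{-t}$.

**Proof**
For $j\ge0$, define $w^{(j)}$ by rounding each $-\log\theta_{k,i}\in[0,W]$ down to a multiple of $W2^{-j}$. Then $f_\theta=f_{w^{(0)}}+\sum_{j\ge1}(f_{w^{(j)}}-f_{w^{(j-1)}})$. As in Utility Lemma 1, the $j$th term is at most $2W2^{-j}\ell$ in absolute value. It ranges over at most $(2^j+1)^N$ functions. Apply (2) to each with $h=N(j+1)+t+j$, and sum over $j$. ■

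Their approximation has $d=2$ and $\gamma=2n^{-s}$ for a constant $s>1$. Proposition 4 then gives uniform accuracy $\epsilon\le L$ once $n\ge Cs^2L^2(N+t)\log^2n/\epsilon^2$.

The factor $W$ cannot be removed from this proposition. For the grammar $S\to0\mid1$ with uniform $p$, the supremum is $|\tilde p_n(0)-\frac12|\log(2/\gamma-1)$, which has order $W/\sqrt n$. Because $\gamma$ must tend to zero, uniform convergence over $\Theta(\gamma)$ cannot give the rate $n^{-1/2}$.

Their estimator, which discards no sentences, nevertheless attains that rate. Under exponential tails, a threshold $T$ of order $\log(n/\delta)$ has $\epsilon_{\rm tail}(T)\le1/n$ and, with probability at least $1-\delta$, discards nothing. Theorem 2 with $a=3$ then gives excess risk $CL\sqrt\kappa+o(n^{-1/2})$ with probability at least $1-2\delta$, for fixed $G$, $p$, $s$, and $\delta$.

### 7.2 Open Problems

Our bounds are statistical. Cohen and Smith show that the unsupervised minimization is NP-hard, and Theorem 2 says only that an optimization error $\xi$ costs at most $2\xi$.

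Theorem 1 is a bound in expectation, so it matches Theorem 3 only at fixed confidence. Theorem 2 applies to parsed data as well, but we have not determined the optimal dependence on $\delta$ in that case.

The lower bounds concern worst-case grammars and estimators that return parameters of the given grammar. It would be useful to characterize the individual ambiguous grammars that admit the supervised rate. Finally, grammars with unary cycles have $\ell=\infty$ and lie outside both this analysis and that of Cohen and Smith.

### 7.3 Conclusion

Maximum likelihood, with a floor on probabilities and a cap on length, estimates probabilistic grammars from unparsed sentences at the optimal worst-case rate under every moment condition of order greater than one. For bounded lengths and fixed confidence, ambiguity raises the sample complexity from order $LN/\epsilon$ to order $L^2N/\epsilon^2$. Two derivations per sentence already incur this whole cost.

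## Appendix A. Proofs

**Proof of Proposition 2**
Let $Z=(F_\theta-F_{\theta'})_+$, so that $Z\le W\bar\ell$. For an integer $v\ge1$, let $\theta''=(1-e^{-v})\theta+e^{-v}\theta'$. Two applications of Utility Lemma 1 give

$$F_{\theta''}\le\min\{F_\theta+2e^{-v}\bar\ell,\;F_{\theta'}+v\bar\ell\}\le F_\theta+2e^{-v}\bar\ell-(Z-v\bar\ell)_+.$$

Since $\theta''\in\Theta$, taking expectations yields

$$\mathbb E_p[(Z-v\bar\ell)_+]\le\Delta(\theta)+2e^{-v}.\tag{A.1}$$

Let $v_0$ be the least integer $v\ge1$ with $e^{-v}\le\Delta(\theta)$. Write

$$Z=\sum_{0\le v<v_0}Z_v+(Z-v_0\bar\ell)_+,\qquad Z_v=\min\{\bar\ell,(Z-v\bar\ell)_+\}.$$

If $\Delta(\theta)=0$, take $v_0=\infty$ and omit the last term.

We have $\|Z_0\|_2\le1$. For $1\le v<v_0$, Equations (A.1) and (6) give $\|Z_v\|_2\le(3e^{-v})^\beta$, and these bounds sum to at most $C$. The last term has $L^1$ norm at most $3\Delta(\theta)$ and $L^a$ norm at most $W$. Applying (6) to it completes the proof. ■

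**Proof of Proposition 3**
(a) The grids are nested and contain $1$, and $u_{k,j-1}\in\{u_{k,j},2u_{k,j}\}$. Because $\theta_{k,i}>0$, we have $\theta^{[j]}_{k,i}\ge u_{k,j}$. Hence $\theta^{[j-1]}_{k,i}\le\theta^{[j]}_{k,i}+u_{k,j}\le2\theta^{[j]}_{k,i}$.

(b) Rounding adds less than $2^{-j}/N_k$ to a coordinate that is at least $\gamma/N_k$.

(c) Fix $k$. The integers $\lceil\theta_{k,i}/u_{k,j}\rceil-1$ are nonnegative, and their sum is at most $1/u_{k,j}-1\le M$, where $M=2^{j+1}N_k$. For $j\ge0$, the number of such vectors is at most

$$\binom{M+N_k}{N_k}\le\big(e(1+2^{j+1})\big)^{N_k}\le e^{N_k(j+3)}.$$

For any $y\in(0,1)$, their number is also at most $y^{-M}(1-y)^{-N_k}$, by expanding $(1-y)^{-N_k}$ as a power series. For $j\le0$ take $y=2^{j-1}$. The logarithm of this bound is at most

$$2^jN_k\big(2(1+|j|)\log2+1\big)\le3N_k2^{j/2}.$$

Multiply the counts over $k$. ■

**Proof of Lemma 1**
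Direct calculation gives

$$\chi^2(p_\sigma\|p_0)=\pi\eta^2=\frac{\mu}{16n},\qquad\chi^2(p_0\|p_\sigma)=\frac{\pi\eta^2}{1-\eta^2}\le\frac{\mu}{12n}.$$

Draw $\sigma$ uniformly. Let $P$ be the joint law of $\sigma$, the sample, and the guess when the sample comes from $p_\sigma$. Let $Q$ be the joint law when it comes from $p_0$. The quantity $1+\chi^2$ is multiplicative over independent examples, so the Cauchy–Schwarz inequality gives, for every event $E$,

$$P(E)^2\le e^{\mu/16}Q(E),\qquad Q(E)^2\le e^{\mu/12}P(E).$$

Under $Q$, the number of errors is binomial with parameters $m$ and $1/2$.

If $\mu=m$, let $E$ be the event of fewer than $m/4$ errors. Hoeffding's inequality gives $Q(E)\le e^{-m/8}$, so $P(E)\le e^{-1/32}<1-\delta$.

If $\mu=\log(1/\delta)$, let $E$ be the event of at least $m/2$ errors. Then $Q(E)\ge1/2$, so $P(E)\ge\delta^{1/12}/4>\delta$.

In both cases the claim holds on average over $\sigma$, and hence for some $\sigma$. ■

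**Proof of Lemma 3**
Use the rules $U\to iV$ for $1\le i\le d$ and $V\to0U\mid1$, with start symbol $U$. The grammar is unambiguous, so (16) applies. Let

$$\pi=\frac{\log(1/\delta)}{4n},\qquad r=\lfloor L/16\rfloor,\qquad r'=\lfloor L\pi^{-1/a}/16\rfloor.$$

Let $p_1$ be the point mass at $y=(10)^{r-1}11$. For $2\le i\le d$, let $p_i$ give mass $1-\pi$ to $y$ and mass $\pi$ to $(i0)^{r'-1}i1$. All these distributions satisfy (3). Under each, the sample consists only of copies of $y$ with probability at least $(1-\pi)^n\ge\sqrt\delta$.

Let $\theta_i$ be the probability that the estimator assigns to $U\to iV$ on this sample. Put $M=(1-\pi)r+\pi r'\le3r$ and $\varphi=\pi r'/M$. Note that $\pi r'\ge cL\tau^b$.

Under $p_1$, the excess risk is at least $-r\log\theta_1\ge r(1-\theta_1)$. If $r(1-\theta_1)\ge\pi r'\log d$ with probability at least $1/2$ over the estimator's randomness, we are done.

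Otherwise, with probability greater than $1/2$ we have $1-\theta_1<3\varphi\log d$. In that event, at least half of the indices $i\ge2$ satisfy $\theta_i\le6\varphi\log d/(d-1)$. Some fixed $i$ therefore satisfies this inequality with probability at least $1/4$. Under $p_i$, Equation (16) then bounds the excess risk from below by

$$M\big(\varphi\log(\varphi/\theta_i)-\varphi\big)\ge\pi r'\Big(\log\frac{d-1}{6\log d}-1\Big)\ge\tfrac12\pi r'\log d$$

for $d\ge d_0$. This happens with probability at least $\sqrt\delta/4>\delta$. ■
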